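# The Computational Threshold for Root Cause Analysis of Measurement and Mechanistic Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause analysis asks which variables of a sample went wrong, and whether each was misrecorded or produced by a broken mechanism. In the causal model of Suhr, Kaltenpoth and Vreeken, the optimal answer is a posterior over $4^d$ assignments, which they replace by a greedy heuristic. We determine when this posterior is tractable. Let $w$ be the rate of measurement anomalies and $\kappa$ the growth rate of induced paths in the moral graph. If $\kappa^2w(2-w)<1$, the posterior of a typical sample can be sampled with polynomially many operations and integrals of logarithmic dimension. This holds for all mechanisms, all outlier distributions, all rates of mechanistic anomalies and any treewidth, and it gives polynomial time for discrete and linear Gaussian models. If $\kappa^2w(2-w)>1$ and one-way functions exist, there are binary models in which the sample determines the type of a given anomaly, yet no efficient classifier does appreciably better than a coin flip. We also obtain the exact threshold when some measurement errors can be recognized from their values.

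## 1 Introduction

Large monitored systems are rarely free of faults. Some readings are wrong because a sensor failed, while others correctly report a process that has changed. The two call for different repairs. Suhr, Kaltenpoth and Vreeken [1] formalize them as *measurement* and *mechanistic* anomalies and derive the posterior over all ways of assigning them to the variables. They enumerate these assignments for three variables and use a greedy search otherwise. The lack of exact posteriors is one of their stated limitations.

An example shows where the difficulty lies. Suppose a bit is copied along a chain and read by ten sensors. If failed sensors announce themselves, the bit is lost only when all ten fail. If they fail silently, five wrong readings suffice. There are then two equally good explanations, each blaming the sensors that the other trusts. Competing explanations can thus cover a region twice as large as the faults themselves. In a branching graph, such regions may connect while the faults are still isolated.

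We show that the rate at which they can connect is exactly the rate at which optimal diagnosis can become intractable. We make three contributions.

1. We bound the probability that two posterior explanations jointly cover a given set. The bound does not depend on the mechanisms or the outlier distributions.
2. We turn this bound into a posterior sampler that works up to an explicit rate of measurement anomalies.
3. We prove that above this rate, classifying even one anomaly is cryptographically hard.

The rate of mechanistic anomalies does not enter the threshold.

## 2 Related Work

Causal root cause analysis has been studied with known structural equations [2], on polytrees [3], and through amortized Bayesian inference [4]. Suhr et al. [1] add latent measurement anomalies and prove identifiability of the anomaly rates. We address the inference problem that their model poses.

Inference in Bayesian networks is efficient at bounded treewidth [5] and NP-hard to approximate for worst-case evidence [6]. We consider arbitrary mechanisms with evidence drawn from the model. The result resembles the threshold of Weitz [7] and Sly [8] for the hard-core model, and our graph parameter is a variant of the connective constant used in [9]. One-way functions were previously used to prove hardness of posterior sampling for diffusion models [10].

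The closest positive results come from physics and coding. Zhang and Gopalakrishnan [11] show that weak noise on a Gibbs distribution can be reversed locally, below a rate that depends on the interaction strength. Low-noise correlation decay and stability are known for sparse linear codes [12, 13]. Tobias et al. [14] sample errors of matchable codes, with a heuristic argument for efficiency throughout the decodable phase. For binary symmetric noise, our threshold formula is the classical one for decoding cycle codes [15]. To our knowledge, it was not known to govern arbitrary nonlinear networks or to be a computational threshold for them.

Our proofs borrow several ideas. The sampler uses cluster swaps between independent copies [16], the tree-graph bound [17], canonical paths [18], and weak Poincaré inequalities along growing domains [19, 20]. The lower bound uses secret sharing and masking as in private circuits [21, 22], and a second-moment calculation for planted paths as in [23].

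## 3 Causal Model

### 3.1 Mechanistic and Measurement Anomalies

We use the model of [1]. Let $\mathcal G$ be a DAG on $[d]=\{1,\dots,d\}$, numbered in topological order. Node $j$ has a latent state $X_j^*$ and a reading $X_j$. Both take values in a standard Borel space with a $\sigma$-finite reference measure.

The indicators $Z_j\sim\mathrm{Bernoulli}(\pi_j)$ and $W_j\sim\mathrm{Bernoulli}(w_j)$ are independent. Given its latent parents, $X_j^*$ has density $p_j^{Z_j}(\cdot\mid\mathrm{pa}_j)$. Here $p_j^0$ is the clean mechanism and $p_j^1$ the anomalous one. The reading is $X_j=X_j^*$ if $W_j=0$, and an independent outlier $O_j$ with density $r_j$ if $W_j=1$.

We identify $W$ with the set $\{j:W_j=1\}$ and write $q(\cdot\mid x)$ for the posterior of the *assignment* $(Z,W)$. As in the theory of [1], the model is given. We allow $p_j^1$ to depend on the parents and do not assume faithfulness. We also do not assume that most samples are clean, since at fixed failure rates a typical sample has $\Theta(d)$ anomalies.

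### 3.2 Branching and Ambiguity

The *family* of a node consists of the node and its parents. The *moral graph* joins two nodes if they lie in a common family. Its maximum degree $D$ is the largest size of a Markov blanket. Connected sets and components always refer to induced subgraphs of the moral graph.

**Definition 3.1 (Branching).** For $A,\kappa\ge1$, a model is *$(A,\kappa)$-branching* if, for every $m\geq 0$, at most $A\kappa^m$ induced paths with $m$ edges start at any given node of its moral graph.

Every model with $D\ge2$ is $(2,D-1)$-branching.

Some outliers, such as missing or impossible values, reveal themselves. Fix a valid range $V_j$ with $P(X_j^*\in V_j)=1$, and let $v_j=w_jP(O_j\notin V_j)$ be the rate of *visible* errors. One may always take $V_j$ to be the whole space, so that $v_j=0$.

**Definition 3.2 (Ambiguity).** The *ambiguity* of a model is $\max_j\beta(w_j,v_j)$, where
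$$\beta(w,v)=v+\sqrt{(1-v)^2-(1-w)^2}.$$

In particular, $\beta(w,0)=\sqrt{w(2-w)}$ and $\beta(w,w)=w$.

## 4 Complexity of Inferring Root Causes and Anomaly Types

**Access to the model.** Even the likelihood of one assignment requires integrating out the misrecorded values [1]. We therefore allow arithmetic, random choices, density evaluations, and *local integrals*
$$\int\prod_{j\in J}p_j^{z_j}(\bar x_j\mid\overline{\mathrm{pa}}_j)\,d\bar x_C. \tag{1}$$
Here $C$ is connected, $J$ consists of $C$ and some of its children, and $\bar x=x$ outside $C$. We call $|C|$ the dimension of the integral.

**Theorem 4.1 (Sampling below the threshold).** *Fix $A,\kappa,\beta$ with $\kappa\beta<1$. There is a randomized algorithm with the following guarantee. For every $(A,\kappa)$-branching model of ambiguity at most $\beta$ and every $\varepsilon\in(0,1/2]$, its output law $\hat q(\cdot\mid x)$ satisfies*
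$$\mathbb E\,\mathrm{TV}\big(\hat q(\cdot\mid X),q(\cdot\mid X)\big)\le\varepsilon .$$
*It uses $(d/\varepsilon)^{O(1)}$ operations and local integrals, each of dimension $O(\log(d/\varepsilon))$. The constants depend only on $A,\kappa,\beta$.*

For alphabets of bounded size, such integrals are sums of polynomially many terms. For linear Gaussian $p_j^0$ and $p_j^1$, they have closed forms. In both cases the algorithm runs in polynomial time. Polynomially many runs estimate all root-cause and type probabilities to expected error $O(\varepsilon)$. The most frequent output has error probability within $O(\varepsilon)$ of the Bayes-optimal assignment classifier.

For the converse, a *binary $(w,v)$-model* has latent values in $\{0,1\}$. Each reading is replaced by the symbol "?" with probability $v$, and by a fair bit with probability $w-v$.

**Theorem 4.2 (Hardness above the threshold).** *Assume that one-way functions exist. Fix rationals $0\le v<w<1$ and let $\beta=\beta(w,v)$. In each case below there is a sequence of binary $(w,v)$-models, constructible in time polynomial in an index $\lambda$, with the stated properties as $\lambda\to\infty$.*

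*(a) Let $\kappa\beta>1$ and $\delta>0$. The models are $(A,\kappa)$-branching for a constant $A$ and have a distinguished node $j_0$. The event*
$$\mathcal E=\{Z_{j_0}+W_{j_0}=1,\ X_{j_0}=1\}$$
*has constant positive probability. Given $\mathcal E$, the two anomaly types at $j_0$ are equally likely, and the Bayes classifier finds the type with probability $1-o(1)$. Every randomized polynomial-time classifier finds it with probability at most $\frac12+\delta+o(1)$.*

*(b) Let $D$ be an integer with $(D-1)\beta>4$. The models have Markov blankets of size at most $D$. For all large $\lambda$, every randomized polynomial-time sampler has $\mathbb E\,\mathrm{TV}(\hat q,q)>1/3$.*

Part (a) excludes an algorithm as in Theorem 4.1 whenever $\kappa\beta>1$. Setting $v=0$ gives the following.

**Corollary 4.3 (Critical rate).** *If one-way functions exist, the critical rate of measurement anomalies at branching $\kappa>1$ is*
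$$w_c(\kappa)=1-\sqrt{1-\kappa^{-2}}.$$
*For Markov blankets of size at most $D$, the critical rate lies between $(\frac12+o(1))D^{-2}$ and $(8+o(1))D^{-2}$.*

For example, every model with $D\le6$ tolerates a rate of 2%. As the visible fraction of errors tends to one, the critical rate rises from about $1/(2\kappa^2)$ to $1/\kappa$.

**Origin of the threshold.** Let $W$ and $W'$ be independent posterior draws for the same sample. Appx. A.1 shows that
$$P(\Gamma\subseteq W\cup W')\le\beta^{|\Gamma|}\qquad\text{for all }\Gamma\subseteq[d]. \tag{2}$$
If $\kappa\beta<1$, two explanations therefore differ only on small clusters, which can be exchanged one at a time. If $\kappa\beta>1$, the noise can contain long paths on which two explanations tie. Appx. A.3–A.5 use such paths to conceal an arbitrary computation, carried out by rare mechanistic anomalies.

## 5 Inference by Sequential Repair

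The algorithm reveals the readings in topological order and maintains a candidate set $S$ of measurement anomalies.

**Assignment weights.** Put $p_j=(1-\pi_j)p_j^0+\pi_jp_j^1$. For $S\subseteq[t]$, define
$$F_t(S)=\prod_{j\in S}w_jr_j(x_j)\prod_{j\in[t]\setminus S}(1-w_j)\int\prod_{j\le t}p_j(\bar x_j\mid\overline{\mathrm{pa}}_j)\,d\bar x_S, \tag{3}$$
where $\bar x=x$ outside $S$. The posterior $\mu_t$ of $W\cap[t]$ given $x_1,\dots,x_t$ is proportional to $F_t$.

Let $\tilde F_t(S)=F_t(S)$ if $S\subseteq[t]$ and all components of $S$ have at most $L$ nodes. Otherwise let $\tilde F_t(S)=0$. Each family meets at most one component of $S$, so (3) factorizes over components. Evaluating $\tilde F_t$ takes at most $d\,2^{(D+1)L}$ integrals of the form (1).

**Moves.** An *$m$-move at $j$* is a subset of a connected set that contains $j$ and has at most $m$ nodes. Let $\mathcal D$ be the set of all $L$-moves at all nodes. The parameters $\ell$, $L$ and $T$ are fixed in Appx. A.2.

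**Algorithm.** Start from $S=\emptyset$. For $t=1,\dots,d$, perform two steps.

1. *Repair.* Replace $S$ by the set $S\triangle\Delta$ of largest weight $\tilde F_t$, over all $\ell$-moves $\Delta$ at $t$. Break ties by a fixed rule. If all weights vanish, keep $S$ and skip the next step.
2. *Mix.* Repeat $T$ times: with probability $1/2$ do nothing, and otherwise draw $\Delta\in\mathcal D$ uniformly and move to $S\triangle\Delta$ with probability $\min\{1,\tilde F_t(S\triangle\Delta)/\tilde F_t(S)\}$.

**Anomaly types.** Finally, set $W=S$ and draw $Z$ given $W$ and $x$. This conditional law also factorizes over components, so it can be sampled by enumerating the same integrals. If $\tilde F_d(S)=0$, return any assignment.

## 6 Conclusion

Bayes-optimal diagnosis of measurement and mechanistic anomalies has a sharp computational threshold at $\kappa\beta=1$. Below it, inference reduces to integrals over small clusters, whatever the mechanisms. Above it, an anomaly type can be statistically determined and computationally inaccessible.

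**Limitations.** The guarantee assumes a given model and averages over its samples. The polynomial has a large exponent, and we do not claim a practical implementation. For general continuous mechanisms, the cost of the integrals (1) is additional. The hard models are artificial, so particular networks may remain easy above the threshold.

**Future Work.** The critical case $\kappa\beta=1$ remains open, as does the factor 4 in Theorem 4.2(b). It would also be useful to know how the threshold changes when the outlier distributions are misspecified.

## A Appendix

### A.1 Overlap of two explanations

**Lemma A.1 (Overlap inequality).** *Draw $X$ from the model, and draw $W,W'$ independently from the posterior given $X$. For every $\Gamma\subseteq[d]$,*
$$P(\Gamma\subseteq W\cup W')\le\prod_{j\in\Gamma}\beta(w_j,v_j).$$

*Proof.* We first prove the bound with $\beta(w_j,0)$. Condition on the readings outside $\Gamma$. This leaves $(W_j,O_j)_{j\in\Gamma}$ unchanged in law and independent of $X^*$. For $S\subseteq\Gamma$, let $f_S$ be the conditional density of $X_S^*$, let $r_S=\prod_{j\in S}r_j$, and let $\omega(S)=P(W\cap\Gamma=S)$. The joint density of $W\cap\Gamma=S$ and $X_\Gamma$ is
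$$a_S=\omega(S)\,r_S\,f_{\Gamma\setminus S}.$$
Put $a=\sum_Sa_S$ and $b=\sum_{S\cup S'=\Gamma}a_Sa_{S'}$. The probability in question is $\int_{a>0}b/a$. Since $b\le a^2$, it is at most $\int\sqrt b$.

If $S\cup S'=\Gamma$, then
$$a_Sa_{S'}=\omega(S)\omega(S')\;r_\Gamma\cdot\big(r_{S\cap S'}\,f_{\Gamma\setminus S}\,f_{\Gamma\setminus S'}\big).$$
The three index sets in the bracket partition $\Gamma$, so the bracket is a probability density. So is $r_\Gamma$. By Cauchy–Schwarz,
$$\int\sqrt b\le\Big(\sum_{S\cup S'=\Gamma}\omega(S)\omega(S')\Big)^{1/2}=\prod_{j\in\Gamma}\sqrt{1-(1-w_j)^2}.$$

In general, let $E=\{j\in\Gamma:X_j\notin V_j\}$. This set is a function of $X$, is independent of $X^*$, and contains each $j\in\Gamma$ independently with probability $v_j$. Given $E$, the nodes of $\Gamma\setminus E$ are replaced independently at rates $w_j'$ with $1-w_j'=(1-w_j)/(1-v_j)$. Apply the first bound to $\Gamma\setminus E$ and average over $E$. The result is
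$$\prod_{j\in\Gamma}\Big(v_j+(1-v_j)\sqrt{1-(1-w_j')^2}\Big)=\prod_{j\in\Gamma}\beta(w_j,v_j).\qquad\square$$

**Lemma A.2 (Small clusters).** *Suppose the model is $(A,\kappa)$-branching and $\kappa\beta<1$. Let $U$ be a random set with $P(\Gamma\subseteq U)\le\beta^{|\Gamma|}$ for all $\Gamma$. Let $C_j$ be the component of $j$ in $U\cup\{j\}$. Then $P(|C_j|>m)\le6e^{-cm}$, where $c>0$ depends only on $A,\kappa,\beta$.*

*Proof.* Choose $\alpha\in(0,1]$ with $\kappa\beta\le e^{-2\alpha}$. Given $j_1,\dots,j_n\in C_j$, start from $\{j\}$ and join each $j_i$ in turn to the set built so far by a shortest path in $C_j$. This path is induced. If it has $m_i\ge0$ edges, it adds $m_i$ new nodes, all in $U$. The paths determine the tuple.

Fix the lengths and put $M=\sum_im_i$. There are at most $(M+1)^nA^n\kappa^M$ such sequences of paths, and each is present with probability at most $\beta^M$. Using $(M+1)^n\le n!\,\alpha^{-n}e^{\alpha(M+1)}$, we obtain
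$$\mathbb E|C_j|^n\le\sum_{m_1,\dots,m_n\ge0}A^n(M+1)^ne^{-2\alpha M}\le e\,n!\Big(\frac{A}{\alpha(1-e^{-\alpha})}\Big)^n.$$
For $c=\alpha(1-e^{-\alpha})/(2A)$, this gives $\mathbb Ee^{c|C_j|}\le2e<6$. Apply Markov's inequality. $\square$

To *swap* $S$ and $S'$ on $C$ means to exchange $S\cap C$ and $S'\cap C$. A swap preserves $S\cup S'$.

**Lemma A.3 (Swapping).** *Let $S,S'\subseteq[t]$. Swapping on a union of components of $S\cup S'$ preserves $F_t(S)F_t(S')$. If $t\notin S$, swapping on a union of components of $S\cup S'\cup\{t\}$ that avoids $t$ preserves $F_{t-1}(S)F_t(S')$.*

*Proof.* Let $C$ be a union of components of a set $U\subseteq[t]$. No family meets both $C$ and $U\setminus C$. Hence (3) gives $F_t(S)=\Phi(S\cap C)\Psi_t(S\setminus C)$ for all $S\subseteq U$. Here $\Phi$ collects the measurement factors in $C$ and the integral of the mechanisms whose families meet $C$. This proves the first claim.

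If $t\in U\setminus C$, the family of $t$ misses $C$. Then $F_{t-1}$ factorizes with the same $\Phi$, which proves the second claim. $\square$

### A.2 Proof of Theorem 4.1

A connected set of at most $m$ nodes containing $j$ is the trace of a walk from $j$ with $2m$ steps, where pauses are allowed. There are therefore at most $K^m$ different $m$-moves at $j$, where $K=2(D+1)^2$ and $D\le A\kappa$. Set
$$\delta=\frac{\varepsilon}{6d},\qquad \ell=\Big\lceil\frac1c\ln\frac6\delta\Big\rceil,\qquad N=K^\ell,\qquad B=\frac{N^2}\delta,$$
$$L=\Big\lceil\frac1c\ln\frac{6dB^2}{\delta^2}\Big\rceil,\qquad T=\Big\lceil\frac{2d^2|\mathcal D|B^2}{\delta^2}\Big\rceil.$$
These choices give the stated complexity. We analyze stage $t$ when it starts from an exact draw from $\mu_{t-1}$.

**Step 1: Exceptional pairs.** Fix $x$. Let $\eta$ be the probability under $\mu_{t-1}\otimes\mu_t$ that the component of $t$ in $S\cup S'\cup\{t\}$ has more than $\ell$ nodes. Let $\zeta$ be the probability under $\mu_t\otimes\mu_t$ that $S\cup S'$ has a component with more than $L$ nodes.

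Every initial segment of the nodes is itself a model to which Lemma A.1 applies. In the definition of $\eta$, averaging over $X_t$ makes $S$ and $S'\setminus\{t\}$ independent draws from $\mu_{t-1}$. Lemma A.2 thus gives
$$\mathbb E\eta\le\delta,\qquad\mathbb E\zeta\le\delta^2/B^2. \tag{4}$$

Let $\tilde\mu$ be the restriction of $\mu_t$ to sets whose components have at most $L$ nodes. It has mass at least $1-\zeta$. We may assume $\zeta<1$, since otherwise (6) below is trivial. Let $\bar\mu$ be the normalization of $\tilde\mu$.

**Step 2: Repair gives a warm start.** Draw $(S,S')\sim\mu_{t-1}\otimes\mu_t$ and swap on all components of $S\cup S'\cup\{t\}$ except that of $t$. By Lemma A.3, this is a measure-preserving involution. Its second output $Y$ therefore has law $\mu_t$. With probability at least $1-\eta$, the set $S\triangle Y$ is an $\ell$-move at $t$.

Let $R(S)$ be the repaired set. Call $S$ *bad* if $\tilde\mu(R(S))<\delta\mu_{t-1}(S)/N$. Since repair maximizes $\tilde\mu$ over at most $N$ moves,
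$$\mu_{t-1}(\text{bad})\le\eta+\zeta+\sum_{S\text{ bad}}\sum_\Delta\tilde\mu(S\triangle\Delta)\le\eta+\zeta+\delta.$$
Let $\nu$ be the image under $R$ of the remaining part of $\mu_{t-1}$. Each set has at most $N$ preimages, so $\nu\le B\bar\mu$.

**Step 3: A weak Poincaré inequality.** The mixing kernel $P$ is lazy and reversible for $\bar\mu$. Its Dirichlet form is
$$\mathcal Q(f)=\frac1{4|\mathcal D|}\sum_{U}\sum_{\Delta\in\mathcal D}\min\{\bar\mu(U),\bar\mu(U\triangle\Delta)\}\big(f(U)-f(U\triangle\Delta)\big)^2.$$

Draw $S,S'$ independently from $\bar\mu$. Call the pair *small* if all components of its union have at most $L$ nodes. This has probability at least $1-\zeta$. For a small pair, let $S^i$ be the first set after swapping on all components whose least element is at most $i$. Then $S^0=S$ and $S^d=S'$, and consecutive sets differ by a move in $\mathcal D$.

By Lemma A.3, the law of each $S^i$, restricted to small pairs, is at most $\bar\mu$. So the probability that the pair is small and $(S^{i-1},S^i)=(U,U')$ is at most $\min\{\bar\mu(U),\bar\mu(U')\}$. For $0\le f\le B$, Cauchy–Schwarz along the path gives
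$$\mathrm{Var}_{\bar\mu}f=\tfrac12\mathbb E\big(f(S)-f(S')\big)^2\le2d^2|\mathcal D|\,\mathcal Q(f)+B^2\zeta. \tag{5}$$

**Step 4: Accumulating errors.** Let $f_i$ be the density of $\nu P^i$ with respect to $\bar\mu$. Then $f_i=P^if_0$ takes values in $[0,B]$. The spectrum of $P$ lies in $[0,1]$, so
$$\mathcal Q(f_i)\le\|f_i\|_2^2-\|f_{i+1}\|_2^2.$$
Hence $\mathcal Q(f_i)\le B^2/T$ for some $i<T$. Variance does not increase under $P$, and (5) yields $\mathrm{Var}f_T\le\delta^2+B^2\zeta$.

We add the bad mass and the error $\mathrm{TV}(\bar\mu,\mu_t)\le\zeta$. The output of stage $t$ is then within
$$\eta+2\zeta+\delta+\tfrac12\sqrt{\delta^2+B^2\zeta} \tag{6}$$
of $\mu_t$ in total variation. By (4) and Jensen's inequality, this has expectation at most $5\delta$.

Markov kernels contract total variation, so the errors of the $d$ stages add. The final draw of $Z$ is exact except on a set of expected $\mu_d$-mass at most $\delta$. The total error is at most $5d\delta+\delta\le\varepsilon$. $\square$

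### A.3 Construction of the hard models

We use the following result of [24]. If one-way functions exist, there is a polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose value at a uniform input cannot be distinguished from a uniform string, with non-negligible advantage, in randomized polynomial time.

Consider a randomized circuit with a secret fair bit $\sigma$. Its output $Y$ is $G$ of a uniform seed if $\sigma=0$, and a uniform string if $\sigma=1$. Testing whether $Y$ lies in the image of $G$ recovers $\sigma$ with error at most $2^{-\lambda}$. Efficient algorithms succeed with probability at most $\frac12+o(1)$.

Write the circuit with $N$ gates, where $\lambda\le N\le\lambda^{O(1)}$. Each gate is a fair coin or a Boolean gate with one or two inputs, and has fan-out at most two. The bit $\sigma$ is a coin with one outgoing wire. We build a model whose readings reveal essentially only $Y$.

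**Noise.** Addition is over $\mathbb F_2$, with $?+y=?$. Then $X=X^*+\xi$, where the $\xi_j$ are independent of each other and of $(X^*,Z)$. They equal $1$, $0$ and ? with probabilities
$$q_1=\frac{w-v}2,\qquad q_0=1-w+q_1,\qquad v.$$
Thus $q_0>q_1>0$ and $\beta=v+2\sqrt{q_0q_1}$.

A set of variables is *tied* if $\xi$ has equally many zeros and ones on it. Conditioned on a tie, the noise law is invariant under flipping the whole set. For even $m$, a set of $m$ variables is tied with probability
$$\tau_m\ge\frac{\beta^m}{m+1}. \tag{7}$$
Indeed, replacing both $q_0$ and $q_1$ by $\sqrt{q_0q_1}$ preserves the weight of every tied pattern. So $\tau_m=\beta^mP(S_m=0)$ for a symmetric walk $S$ with steps in $\{-1,0,1\}$, and $P(S_m=0)=\sum_iP(S_{m/2}=i)^2\ge1/(m+1)$.

**Parameters.** Fix integers $k\ge2$ and $s\ge1$ with $k\beta^s>1$. By (7), there is an even $b$ such that $\tau=\tau_{bs}$ and $\rho=\tau^{1/b}$ satisfy $k\rho>1$. Let $c_0$ be the absolute constant bounding the size of a station below. Choose $h_0\le h\le H$, in this order, as multiples of $b$ of size $O(\log N)$ with
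$$k^{h_0}\ge N^5,\qquad n:=2^{h/2}\ge N^5Q,\qquad(k\rho)^H\ge k^{2h}, \tag{8}$$
where $Q=q_1^{-(10h_0+c_0)s}$. Since $\rho\le1$, we have $H\ge2h$.

**Lanes and hubs.** A *lane* is a chain of $s$ variables, each copying its predecessor. A *hub* has at most $2k$ lanes, at least one of them outgoing. It draws its outgoing bits from a prescribed law given its incoming bits. The first variable of an outgoing lane has as parents the last variables of the incoming lanes and the first variables of the earlier outgoing lanes. The variables at a hub thus form a clique in the moral graph. Hubs with at most three lanes implement Boolean gates and copies.

If $s=1$, each variable lies in at most two hubs, so $D\le4k-2$. If $s\ge2$, an induced path that uses a hub edge must follow a whole lane before using another. A path with $m$ edges has at most two initial directions and at most $m/s+1$ hub edges, each with at most $2k$ choices. So the model is $(4k,(2k)^{1/s})$-branching.

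**Mixers.** A *mixer* has hubs $(t,u)$ for layers $0\le t\le2H$ and *addresses* $u\in[k]^h$. For $t<2H$ and each $i\in[k]$, a lane leads from $(t,u_1\cdots u_h)$ to $(t+1,u_2\cdots u_hi)$. Each hub in layer $0$ accepts at most two input lanes. The last layer feeds a binary tree of hubs, whose root emits the output lane. Every hub emits uniformly random bits with the same parity as its incoming bits. The output is therefore the parity of the inputs.

Identify a set of lanes with its indicator vector in $\mathbb F_2^d$. For each hub of a mixer $M$, fix a path $P_M(t,u)$ to the root. All configurations of internal lanes that satisfy the parity constraints are equally likely. Given the inputs, the internal lanes are thus distributed as the sum of the paths $P_M(0,u)$ over inputs equal to $1$, plus a uniform element of the cycle space of the mixer.

**Stations.** Each gate has $N^4$ *banks*. Each bank has $n$ *stations* for each *label* $(a_1,a_2)\in\{0,1\}^2$. The stations of a gate receive distinct addresses, which is possible for $N\ge4$ because $4N^4n\le n^2\le k^h$.

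Each station has a root variable, its *flag*. Its clean value is $0$, and a mechanistic anomaly of rate $1/(4nN^3)$ raises it to $1$. All other mechanistic rates are zero.

There is one mixer per bank and one per wire of the circuit. A station with address $u$ always sends to hub $(0,u)$. The stations of gate $g$ work as follows.

1. Every station sends its flag to the mixer of its bank. The first bank whose mixer outputs $1$ is *selected*. A station is *active* if its bank is selected and its flag is raised.
2. An active station sends $a_i$ to the mixer of the $i$-th input wire of $g$, if that wire exists. Let $y_i$ be the output of this mixer.
3. An active station applies $g$ to the bits $a_i+y_i$ and sends the result to the mixers of the outgoing wires. If $g$ is a coin, it sends $a_1$.

Inactive stations send $0$ in steps 2 and 3. Selection bits are computed from the mixer outputs, and both are distributed, on *public* lanes. Each station is a circuit with at most $c_0$ lanes of its own, and it feeds at most five mixers. Finally, the result on each output wire is copied along $\lambda$ consecutive public lanes. The network is acyclic and has polynomial size.

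**Correctness.** Call the flags *regular* if every gate has a raised flag and no bank has two. This fails with probability at most $N(e^{-N}+N^{-2})=o(1)$.

Given regularity, each gate has exactly one active station, and their labels are independent and uniform. An internal wire's mixer outputs the wire's value plus the mask $a_i$ of its target. By induction along the circuit, the active stations evaluate it correctly with fair coins. Majority votes on the final copy chains recover $Y$ with probability $1-o(1)$. Hence $X$ determines $\sigma$ with probability $1-o(1)$.

### A.4 Concealing a station

Let $\Xi$ be $\xi$ plus independent uniform elements of the cycle spaces of all mixers. For a random vector $\Delta\in\mathbb F_2^d$ independent of $\Xi$, put
$$\|\Delta\|=\mathrm{TV}(\Xi+\Delta,\Xi).$$
In any independent sum containing $\Xi$, a summand $\Delta$ can be inserted or deleted at a cost of at most $\|\Delta\|$ in total variation.

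**Lemma A.4 (Concealment).** *Let $t<t'$ lie in $\{0,H,2H\}$, and let $\mathcal M$ be a set of at most five mixers. Let $u$ be uniform on a set of at least $n$ addresses, and let the $o_M$ be independent uniform addresses. Let $\chi(u)$ be a set of at most $c_0$ lanes, none internal to a mixer, and suppose these sets are disjoint for distinct $u$. For large $N$,*
$$\Big\|\chi(u)+\sum_{M\in\mathcal M}\big(P_M(t,u)+P_M(t',o_M)\big)\Big\|\le N^{-2}.$$

*Proof.* Put $\ell=t'-t$. In each $M$, independently choose a uniform directed path $\gamma_M$ from $(t,u)$ to $(t',o_M)$. Such a path is a string of $h+\ell$ digits that begins with $u$ and ends with $o_M$. Its $i$-th lane is specified by digits $i,\dots,i+h$.

Call the first and last $h_0$ lanes the *ends*. Divide the remaining *middle* into blocks of $b$ lanes. Let $\xi^\gamma$ be the noise conditioned on all blocks of all the paths being tied. We show that this planted noise is close to $\xi$, both before and after flipping the paths.

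**Step 1: Two independent paths.** Tying the blocks of one path $\gamma$ has density
$$L_\gamma=\prod_{\text{blocks}}\tau^{-1}\mathbf 1\{\text{block is tied}\}$$
with respect to $\xi$. If $\gamma$ and $\gamma'$ share a lane in $J$ block positions, then $\mathbb E_\xi L_\gamma L_{\gamma'}\le\tau^{-J}$.

The shared lanes form maximal runs. A run $I$ meets at most $|I|/b+2$ blocks, so
$$\tau^{-J}\le\prod_I\tau^{-2}\rho^{-|I|}.$$
Distinct maximal runs involve disjoint intervals of digits, since otherwise the lanes between them would also be shared. The events of sharing such runs are independent whenever each digit is either fixed or independently uniform. Summing over nonempty families of runs gives
$$\mathbb E\big[\tau^{-J}\mathbf 1\{\text{a lane is shared}\}\big]\le e^\phi-1,\qquad\phi=\sum_I\tau^{-2}\rho^{-|I|}P(I\text{ is shared}). \tag{9}$$
The sum runs over intervals of lane positions. The same bound holds with only middle lanes counted on both sides.

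**Step 2: Planting ties.** Fix $u$ and all $o_M$, so that only digits $h+1,\dots,\ell$ are random. Consider an interval of $j$ middle lanes. If its digits meet at most one of the two fixed segments, at least $j+h_0$ of them are random. Its term in $\phi$ is then at most $\tau^{-2}k^{-h_0}$.

Otherwise it involves all $\ell-h$ random digits. By (8), its term is then at most
$$\tau^{-2}\rho^{-\ell}k^{h-\ell}\le\tau^{-2}k^{-h}.$$
Hence $\phi=O(H^2N^{-5})$.

By (9), the chi-squared divergence in one mixer is $\mathbb E L_\gamma L_{\gamma'}-1=O(H^2N^{-5})$. Thus, given $u$ and all $o_M$, the law of $\xi^\gamma$ averaged over the paths is within $O(HN^{-5/2})$ of that of $\xi$.

**Step 3: Flipping the paths.** Now average over $u$ and the $o_M$ as well, and consider
$$\xi^\gamma+\chi(u)+\sum_M\gamma_M. \tag{10}$$
Flipping preserves the law of the tied blocks. Given $u$ and the paths, (10) therefore has density $\Lambda\prod_ML_{\gamma_M}$. The factor $\Lambda$ depends only on the noise on the ends and on $\chi(u)$, has mean one, and is at most $Q$.

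Take two independent copies, starting at $u$ and $u'$. If $u\ne u'$ and no lane is shared, the inner product of their densities is $1$. In every case it is at most $Q\prod_M\tau^{-J_M}$. Apply (9) conditionally on $u,u'$. The chi-squared divergence of (10) from $\xi$ is then at most
$$Q\Big(\frac1n+\mathbb E\big[e^{5\phi(u,u')}-1\big]\Big). \tag{11}$$

Now only the first $h$ digits are fixed. An interval of $j$ lanes starting at lane $i$ involves $j+\min(i-1,h)$ random digits. Uniformly in $u$ and $u'$,
$$\phi(u,u')\le\tau^{-2}\sum_{j\ge1}(k\rho)^{-j}\sum_{i\le2H}k^{-\min(i-1,h)}=O(1).$$

The walk on addresses is doubly stochastic. With $u$ random, it therefore visits any given hub with probability at most $1/n$. An interval of $j$ lanes is thus shared with probability at most $k^{-j}/n$, so $\mathbb E\phi=O(H/n)$.

These two bounds show that (11) is $O(QH/n)=O(HN^{-5})$.

**Step 4: Conclusion.** By Step 2, we may replace $\xi$ by $\xi^\gamma$. Each $\gamma_M+P_M(t,u)+P_M(t',o_M)$ lies in the cycle space, so the uniform cycle-space terms absorb it. What remains is (10) plus independent uniform cycle-space terms. By Step 3, this is close to $\Xi$. The total error is $O(HN^{-5/2})\le N^{-2}$. $\square$

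### A.5 Proof of Theorem 4.2

**Step 1: Simulating the readings.** Condition on regular flags. The *public record* $\Theta$ lists the selected banks, the raised flags in all other banks, and the outputs of all wire mixers. Each internal wire is masked by its own fresh label bit. So $\Theta$ consists of $Y$ and efficiently samplable data independent of $(\sigma,Y)$.

Condition further on $\Theta$ and on the labels of the active stations. Their addresses $u_g$ are then independent, each uniform on $n$ values. Let $\mathcal M_g$ be the set of mixers to which the active station of $g$ sends $1$. Let $\chi_g(u)$ be the set of lanes of station $u$ that change when its flag is raised with all public bits held fixed. Then
$$X\overset d=x(\Theta)+\Xi+\sum_g\Delta_g,\qquad\Delta_g=\chi_g(u_g)+\sum_{M\in\mathcal M_g}P_M(0,u_g). \tag{12}$$
The vector $x(\Theta)$ is efficiently computable. It contains the public lanes, the station lanes evaluated with the active flags lowered and public bits fixed, and the paths for raised flags in unselected banks.

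In a given mixer, write $O_t$ or $O_t'$ for a fresh copy of $P_M(t,o)$ with $o$ uniform. By Lemma A.4, each of $\|O_0+O_H\|$, $\|O_H+O_{2H}\|$ and $\|O_0+O_{2H}\|$ is at most $N^{-2}$. Starting from $O_H+O_H'$, insert $O_0+O_{2H}$, and then delete $O_0+O_H$ and $O_H'+O_{2H}$. This gives
$$\|O_H+O_H'\|\le3N^{-2}. \tag{13}$$

For each $g$, use (13) to insert a pair $O_H+O_H'$ in every mixer of $\mathcal M_g$. Use Lemma A.4 to delete $\Delta_g$ together with one member of each pair. Then use (13) to delete any pair left in a common mixer.

One copy of $O_H$ remains in each selected bank's mixer and in each wire mixer with output $1$. The resulting law depends only on $\Theta$ and is efficiently samplable. The total cost is $O(1/N)$.

Hence there is a polynomial-time simulator such that $(\sigma,X)$ and $(\sigma,\mathrm{Sim}(Y))$ are within $o(1)$ in total variation. No efficient algorithm finds $\sigma$ from $X$ with probability above $\frac12+o(1)$.

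**Step 2: Part (b).** Take $s=1$ and $k=\lfloor(D+2)/4\rfloor$. Then $4k-2\le D$ and $k\ge(D-1)/4>1/\beta\ge1$, so the construction applies.

For regular flags, $\sigma$ is an efficiently computable function of $Z$. It also agrees with a function of $X$ with probability $1-o(1)$. An exact posterior draw $Z'$ satisfies $(Z',X)\overset d=(Z,X)$, so it yields the true $\sigma$ with probability $1-o(1)$. A sampler with expected error at most $1/3$ would yield $\sigma$ with probability at least $\frac23-o(1)$. This contradicts Step 1.

**Step 3: The models for part (a).** Assume $\delta\le\frac12$. Take $s$ even and $k=\lfloor\kappa^s/2\rfloor$. By (7) and $\kappa\beta>1$, we have $k\tau_s\to\infty$ as $s\to\infty$. Fix $s$ so large that $k\beta^s>1$ and
$$P\big(\mathrm{Binomial}(k,\tau_s/2)\le1\big)\le\delta. \tag{14}$$

Replace the stations of the coin $\sigma$ by one root node $j_0$. Its clean value is $0$, and a mechanistic anomaly of rate $\pi=q_1/q_0$ sets it to $1$. The two parts of $\mathcal E$ have probabilities $\pi(1-w)$ and $(1-\pi)q_1$, which are equal and positive. Given $\mathcal E$, the value $\sigma=X_{j_0}^*=Z_{j_0}$ is a fair bit and specifies the anomaly type.

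Node $j_0$ feeds a $k$-ary tree of hubs with $h$ levels of lanes. Each hub splits its incoming bit into $k$ uniform bits with that parity. The $k^h$ lanes of the last level enter the mixer $M_0$ of the wire leaving $\sigma$, one per address.

The model is $(4k,\kappa)$-branching, and the circuit still receives $\sigma$. The Bayes classifier therefore succeeds with probability $1-o(1)$.

**Step 4: Hardness in part (a).** Each lane of the tree is tied independently with probability $\tau_s$. We claim that with probability at least $1-\delta$, the tied lanes contain a complete binary tree from the root to the last level. This follows by induction on the depth. Each of the $k$ branches qualifies independently with probability at least $\tau_s(1-\delta)\ge\tau_s/2$, and (14) applies. In that case, the set $U$ of addresses joined to the root by tied lanes has size at least $2^h\ge n$.

Condition on $\mathcal E$ and on the set of tied tree lanes, which is independent of $\sigma$. Suppose $|U|\ge n$, and let $u$ be uniform on $U$. The latent tree is distributed as a random splitting of $0$, plus $\sigma$ times the path from the root to $u$. This path consists of tied lanes, so flipping it does not change the law of the tree noise. Its only remaining effect is the summand $\sigma P_{M_0}(0,u)$.

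Thus (12) holds with this summand as the $\Delta_g$ of the secret. It has one further independent term, namely the splitting of $0$ together with its paths in $M_0$. This term and the tree noise are efficiently samplable and independent of $\sigma$, and the reading of $j_0$ is the constant $1$. Lemma A.4 is unaffected, since the vectors to which we apply it avoid the tree and $j_0$.

Step 1 therefore applies whenever $|U|\ge n$. Every efficient classifier succeeds with probability at most $\frac12+\delta+o(1)$. $\square$
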